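# Sharp Thresholds for Variable Selection by Adaptive PENSE Under Good Leverage Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme values in irrelevant predictors cause false positives in robust penalized regression, and adaptive PENSE was proposed partly as a remedy. We determine when the remedy works in a cellwise contamination model. We take Tukey's bisquare loss, the usual oracle tuning, a fixed true model and at most $n^{1/2-\eta}$ independent Normal predictors. The errors have a bounded symmetric unimodal density and a logarithmic moment. Each of the $d\to\infty$ irrelevant predictors receives on average $\nu=O(\log n)$ outlying cells of a common size. Selection is consistent, whatever that size, if $d\nu\to0$ or $\liminf\nu/\log d>1/J$. If $d\nu\to\infty$ and $\limsup\nu/\log d<1/J$, outlying cells of polynomial size make the number of false positives diverge. More contamination can therefore restore consistency. We determine the constant $J<1$, in closed form for Normal errors. For Normal errors we also find the best threshold attainable with any preliminary estimator whose error under $k$ outlying cells obeys a given bound of order $\sqrt{k/n}$. This threshold always exceeds $\log d$.

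## 1 Introduction

We study variable selection in the linear regression model
$$y_i=x_i^\top\beta^0+u_i,\qquad i=1,\dots,n,\tag{1}$$
when some irrelevant predictors contain extreme values. The affected observations still follow (1), so they are good leverage points. They are nevertheless troublesome for penalized S-estimators such as PENSE (Cohen Freue et al. 2019). A tiny coefficient on the affected predictor improves their fit and costs almost no penalty.

Kepplinger (2021) introduces adaptive PENSE, which weights the penalty by a preliminary PENSE-Ridge estimate in the manner of Zou (2006) and Zou and Zhang (2009). Building on Smucler and Yohai (2017), he proves the oracle property for a fixed distribution of the predictors. His Section 2.1 argues further that the weights protect against good leverage points: high leverage makes the preliminary coefficient small, and the second stage then removes the predictor. Mozafari-Majd and Koivunen (2023) make the same case for the adaptive $\tau$-Lasso. In both papers this protection is supported by heuristics and simulations.

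Related work addresses other aspects of the problem. Morgenthaler (1991) and Stefanski (1991) observe that high-breakdown estimators can be very inefficient at designs with leverage points. Smucler (2016) studies unpenalized redescending estimators in growing dimension. Werner (2021) counts the adversarial outliers needed to lose all relevant predictors. To our knowledge, the number of good leverage points at which adaptive weights start to work has not been determined.

Our first contribution is an asymptotically exact formula for the probability of correct selection, for independent Normal predictors under the cellwise contamination of Alqallaf et al. (2009). The protection is real when every affected predictor has many leverage points. When a predictor has only a few, the preliminary estimator may reject them all, and its coefficient then does not shrink with the leverage. This produces a window of contamination rates in which selection fails, and we locate both ends of it.

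Our second contribution is a lower bound, for Normal errors, that covers every preliminary estimator with a comparable robustness guarantee. Changing the preliminary estimator within this class can shorten the window by at most a constant factor, and we find the best constant.

Section 2 defines the estimator and the contamination model. Section 3 gives the thresholds, Section 4 the lower bound, and Section 5 numerical values. All proofs are in the Appendix.

### 1.1 Notation

The first $s$ of the $p$ entries of $\beta^0$ are non-zero and the other $d=p-s$ are zero. Observations are indexed by $i$ and predictors by $j$. PENSE-Ridge is denoted by $\tilde\beta$ and the second-stage estimate by $\hat\beta$. The number of false positives is $N=\#\{j>s:\hat\beta_j\ne0\}$. We write $U$ for a generic error, $F_0$ for its distribution, and $Z$ for an independent standard Normal variable. As in the theory of Kepplinger (2021), the intercept is omitted and all estimators are global minimizers.

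## 2 Adaptive PENSE under cellwise contamination

Let $w(t)=(1-t^2)_+^3$, so that $\rho=1-w$ is Tukey's bisquare function, and let $\psi=\rho'$. For fixed $\delta\in(0,1/2]$ put
$$S(\beta,\sigma)=\sum_{i=1}^n\rho\Big(\frac{y_i-x_i^\top\beta}{\sigma}\Big),\qquad \hat\sigma(\beta)=\inf\{\sigma>0:S(\beta,\sigma)\le n\delta\}.$$
The two stages are
$$\tilde\beta\in\arg\min_\beta\ \hat\sigma^2(\beta)+\frac{\tilde\lambda}2\|\beta\|^2,\tag{2}$$
$$\hat\beta\in\arg\min_\beta\ \hat\sigma^2(\beta)+\lambda\sum_{j=1}^p|T_j|^{-\zeta}\Big(\frac{1-\alpha}2\beta_j^2+\alpha|\beta_j|\Big).\tag{3}$$
Adaptive PENSE uses $T=\tilde\beta$, and so do we except in Section 4. If $T_j=0$, then $\hat\beta_j=0$.

Let $X^*$ be an $n\times p$ matrix of independent standard Normal entries, independent of the i.i.d. errors, and let $y=X^*\beta^0+u$. To obtain the observed predictors, each cell in the last $d$ columns is replaced by a number $L=L_n>0$ with probability $\varepsilon=\varepsilon_n$, independently of everything else. The observed data satisfy (1) exactly. Let $R_j$ be the set of replaced rows in column $j$ and let $K_j=|R_j|$. We measure the contamination by $\nu=-n\log(1-\varepsilon)$, which in our range is asymptotic to $\mathbb EK_j=n\varepsilon$.

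We choose the unit of the response so that $\mathbb E\rho(U)=\delta$. This changes $\lambda$ and $\alpha$ only by constants. Set
$$a=\mathbb E\psi(U)^2,\qquad b=\mathbb E\psi'(U),\qquad\kappa=a/b.$$

### 2.1 Why few leverage points are worse than many

The following informal description motivates the quantity in our theorems. For large $L$, the first stage has two options in column $j$. It can take $\beta_j=t/L$ and fit the rows in $R_j$. Compared with rejecting these rows, this lowers $S$ by
$$G_j(t)=\sum_{i\in R_j}w(u_i-t).$$
Alternatively, it can reject them and use a coefficient of order $n^{-1/2}$ to fit noise in the other rows. This lowers $S$ by about $\kappa Z^2/2$. If the second option wins, the weight $|\tilde\beta_j|^{-\zeta}$ does not grow with $L$, and the second stage selects the predictor.

Accordingly, let $K$ be Poisson with mean $\nu$ and let $U_1,U_2,\dots$ be copies of $U$, all independent of each other and of $Z$. Define
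$$G(t)=\sum_{l=1}^Kw(U_l-t),\qquad H=\max_tG(t),\qquad \pi(\nu)=\mathbb P\big(K\ge1,\ \kappa Z^2/2>H\big).\tag{4}$$

## 3 Asymptotic theory

We work in the model of Section 2 under three assumptions.

**[A1]** The errors have a bounded even density that is non-increasing in $|u|$ and strictly decreasing near $0$, and $\mathbb E\log(1+|U|)<\infty$.

**[A2]** The number $s$ and the non-zero coefficients are fixed. For a fixed $\eta\in(0,1/2)$, we have $s<p\le n^{1/2-\eta}$ and $0<\nu=O(\log n)$.

**[A3]** The values $\alpha\in(0,1]$ and $\zeta$ are fixed. The levels $\tilde\lambda,\lambda>0$ are $O(n^{-1/2})$, and $\lambda n^{\zeta/2}\to\infty$.

Assumption [A1] allows all symmetric stable errors, and it gives $b>0$ by integration by parts. Assumption [A3] is the tuning condition of Theorem 2 in Kepplinger (2021). The critical size of an outlying cell is
$$L^*=\lambda n^{1+\zeta/2},\qquad\text{so that}\qquad n\ll L^*=O(n^{(1+\zeta)/2}).$$

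**Theorem 1.** *Under [A1]–[A3], adaptive PENSE selects all relevant predictors with probability tending to one. Moreover:*

*(i) if $L\le n^{-\eta}L^*$, then $\mathbb P(N=0)\to1$;*

*(ii) for every sequence $L$, $\ \mathbb P(N=0)\ge(1-\pi(\nu))^d-o(1)$;*

*(iii) if $L\ge n^{\eta}L^*$, then*
$$\mathbb P(N=0)=(1-\pi(\nu))^d+o(1),$$
*and $N/(d\pi(\nu))\to1$ in probability whenever $d\pi(\nu)\to\infty$.*

The worst case over $L$ thus does not depend on $\tilde\lambda$, $\lambda$, $\alpha$ or $\zeta$. For fixed $\nu$ and $d\to\infty$, a positive fraction of all irrelevant predictors is selected in that case.

To describe $\pi$, define
$$q=\mathbb P(\kappa Z^2>2),\qquad J=\max_\mu\ \mathbb E\Big[1-\exp\Big(-\frac1\kappa\int w(U-t)\,\mu(dt)\Big)\Big],\tag{5}$$
where $\mu$ ranges over non-negative measures on $\mathbb R$ of mass at most one.

**Theorem 2.** *Assume [A1]–[A3] and $d\to\infty$. Then $0<J<1$,*
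$$\pi(\nu)\sim q\nu\quad(\nu\to0),\qquad\pi(\nu)=e^{-(J+o(1))\nu}\quad(\nu\to\infty),$$
*and the following hold for every fixed $\gamma\in(0,1)$.*

*(i) If $d\nu\to0$ or $\nu\ge(1+\gamma)J^{-1}\log d$, adaptive PENSE selects exactly the relevant predictors with probability tending to one, for every sequence $L$.*

*(ii) If $d\nu\to\infty$, $\nu\le(1-\gamma)J^{-1}\log d$ and $L\ge n^\eta L^*$, then $N\to\infty$ in probability.*

*(iii) For Normal errors and every $\delta\in(0,1/2]$, $\ J=1-\mathbb E\,e^{-w(U)/\kappa}$.*

These results do not contradict the oracle theorem of Kepplinger (2021), in which the predictor distribution does not change with $n$. They show how far its conclusion extends when the leverage grows.

The proofs are deterministic on one event of high probability and use only the order of magnitude of the penalties. Two extensions follow. Both theorems hold if the columns are first divided by data-dependent scales that, with probability tending to one, lie in a fixed compact subset of $(0,\infty)$. Also, if $L\ge n^{(1+\zeta)/2+\eta}$, Theorem 2(ii) holds for any data-driven positive levels $\tilde\lambda,\lambda\le Cn^{-1/2}$.

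## 4 Limits for other preliminary estimators

One might try to close the window with a better preliminary estimator $T$ in (3). To say what robustness means for $T$, let $\mathbb P_{j,v}$ be the model of Section 2 with $\beta^0$ replaced by $\beta^0+ve_j/\sqrt n$, where $j>s$. The response is still generated from $X^*$, so the outlying cells in column $j$ now produce bad leverage points. For Normal errors with standard deviation $\sigma_U$, and $\theta>0$, consider the following condition.

**[R$_\theta$]** Under $\beta^0$, $T_j\to\beta_j^0$ in probability for $j\le s$. For every sequence $\omega_n\to\infty$,
$$\sup_{j>s,\ |v|\le\log n,\ 1\le k\le\log^2n}\mathbb P_{j,v}\Big(|\sqrt n\,T_j-v|>\sigma_U\sqrt{2\theta k}+\omega_n\ \Big|\ K_j=k\Big)\to0 .$$

Thus $k$ outlying cells may add $\sigma_U\sqrt{2\theta k/n}$ to a root-$n$ error. This is the square-root growth familiar from the maximum bias of S-estimators (Martin et al. 1989; Yohai and Zamar 1993). No equivariance is required.

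**Theorem 3.** *Assume [A2], [A3], Normal errors, $d\to\infty$ and $L\ge n^\eta L^*$. Fix $\theta>0$ and $\gamma\in(0,1)$.*

*(i) Suppose that $d\nu\to\infty$ and*
$$\nu\le(1-\gamma)\frac{\log d}{1-e^{-\theta}}.$$
*Then $\mathbb P(N=0)\to0$ for every $T$ satisfying [R$_\theta$].*

*(ii) There is a $T$ satisfying [R$_\theta$], depending on $\theta$ and $\sigma_U$, for which (3) selects exactly the relevant predictors with probability tending to one whenever $\nu\ge(1+\gamma)\log d/(1-e^{-\theta})$.*

*(iii) PENSE-Ridge satisfies [R$_\theta$] with $\theta=1/\mathbb E[U\psi(U)]$.*

A stronger robustness guarantee therefore forces a longer window. For example, least squares on the rows without outlying cells satisfies [R$_\theta$] for every $\theta$. Used as $T$, it fails whenever $d\nu\to\infty$ and $\nu=O(\log d)$.

Some condition on $T$ is needed. By Lemma 3, setting the entries of $\tilde\beta$ below $n^{-1/4}$ in absolute value to zero removes all false positives. This makes the selection before stage (3), and it gives up locally uniform root-$n$ accuracy even on clean data, as in Leeb and Pötscher (2008). The proof of (i) combines their use of local alternatives with the standard mixture argument for detecting one non-zero Normal mean (Ingster and Suslina 2003).

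## 5 Numerical values

The table gives rounded values of the constants for Normal errors. They are not used in the proofs. The value of $\theta$ is that of Theorem 3(iii).

| $\delta$ | $\kappa$ | $q$ | $1/J$ | $\theta$ | $1/(1-e^{-\theta})$ |
|---|---|---|---|---|---|
| 0.50 | 1.36 | 0.22 | 3.6 | 2.57 | 1.08 |
| 0.25 | 0.46 | 0.04 | 1.3 | 2.87 | 1.06 |

At maximal breakdown point, about 22% of the predictors with a single sufficiently extreme cell are selected. Consistency returns at about $3.6\log d$ cells per predictor. The best threshold under the same bound [R$_\theta$] is about $1.08\log d$.

## 6 Conclusions

In the model studied here, adaptive weights remove a predictor with very extreme cells when the preliminary fit accepts those cells. A robust fit accepts them reliably only when there are enough of them. The number required is $J^{-1}\log d$ per predictor for adaptive PENSE. For Normal errors, no preliminary estimator satisfying [R$_\theta$] brings it down to $\log d$.

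The failure concerns selection only, since $\hat\beta$ remains consistent, and it requires cells of polynomial size. Correlated predictors, dimensions beyond $\sqrt n$, and rows with extreme values in many predictors at once are not covered.

## Appendix A Proofs

Throughout, $n$ is large, $\ell=\log n$ and $t_n=n^{\eta/5}$. Positive constants $c,C$ may change from line to line. These constants and all $O$ and $o$ terms are uniform in $j$ and $L$. In Lemmas 1–3 the true parameter is $\beta^*$, which is either $\beta^0$ or $\beta^0+ve_j/\sqrt n$ with $|v|\le\ell$. Statements about $\hat\beta$ always refer to $\beta^*=\beta^0$.

### A.1 Preliminary results on the S-loss

Put
$$g=\sum_i\psi(u_i)x_i^*,\qquad Z_j=\frac{g_j}{\|\psi(u)\|},\qquad z_j=\frac{\sqrt a}{b}Z_j,\qquad Q_j(v)=\frac b2(v-z_j)^2 .$$
If $\psi(u)=0$, use a fixed unit vector in place of $\psi(u)/\|\psi(u)\|$. The $Z_j$ are i.i.d. standard Normal and independent of the errors and the contamination. Write $W_j=Q_j(0)=\kappa Z_j^2/2$, $\varphi(t)=t\psi(t)$ and $\chi=-\varphi'$.

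Let $\Omega_n$ be the event on which the following hold.

1. The sets $R_j$ are disjoint and $\max_jK_j\le\ell^2$.
2. We have $\max_{i,j}|x_{ij}^*|\le\ell$ and $\max_j|Z_j|\le\ell$. The sample means of $\rho(u_i)$, $\psi(u_i)^2$ and $\varphi(u_i)$ are within $\ell/\sqrt n$ of their expectations.
3. For all $h$, $\ \sum_i(h^\top x_i^*)^4\le Cn\|h\|^4$. In particular $\|X^*\|\le C\sqrt n$.
4. Both $\|\sum_i\chi(u_i)x_i^*\|$ and $\|\sum_i\psi'(u_i)x_i^*x_i^{*\top}-nbI\|$ are at most $\ell\sqrt{np}$.
5. For all $h$ and $\sigma>0$, the sum $S^*(h,\sigma)=\sum_i\rho((u_i-h^\top x_i^*)/\sigma)$ is within $\ell\sqrt{np}$ of its expectation.

Then $\mathbb P(\Omega_n)\to1$. In item 1 the expected number of overlaps is at most $d^2\nu^2/n\to0$. The rest of items 1 and 2, and the vector bound in item 4, follow from binomial and Normal tail bounds and Chebyshev's inequality.

The other bounds use standard results (Vershynin 2018). Item 3 follows from Chevet's inequality $\mathbb E\|X^*\|_{2\to4}\le C(n^{1/4}+\sqrt p)$ and Gaussian concentration. The matrix bound follows from Bernstein's inequality on a $1/4$-net of the sphere. For item 5, write $\rho(x)=\int_0^1\mathbf 1\{|x|>t\}\,d\rho(t)$ and use that the expected empirical discrepancy over half-spaces of $\mathbb R^{p+1}$ is $O(\sqrt{p/n})$.

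Conditioning on $K_j=k\le\ell^2$ affects only item 1, where it adds at most $kd\varepsilon\to0$ expected overlaps. Hence $\mathbb P(\Omega_n\mid K_j=k)\to1$ uniformly. On $\Omega_n$ the number $m$ of contaminated rows satisfies $m\le p\ell^2\le\sqrt n$, and $|S(\beta^*+h,\sigma)-S^*(h,\sigma)|\le m$.

**Lemma 1.** *There is $r_0>0$ such that the following hold on $\Omega_n$.*

*(a) If $\beta$ and $\beta'$ are within $r_0$ of $\beta^*$, then $|\hat\sigma(\beta)-1|\le C(\ell/\sqrt n+\|\beta-\beta^*\|^2)$ and*
$$n\big(\hat\sigma^2(\beta')-\hat\sigma^2(\beta)\big)=\xi\,\big[S(\beta',\hat\sigma(\beta))-S(\beta,\hat\sigma(\beta))\big]\quad\text{for some }\xi\in[c,C].\tag{6}$$

*(b) $\|\tilde\beta-\beta^*\|\le C\ell\sqrt{p/n}$. The same bound holds for $\hat\beta$ if $|T_j|\ge|\beta_j^0|/2$ for all $j\le s$.*

*Proof.* The map $(u,\sigma)\mapsto\psi(u/\sigma)/\sigma$ has a Lipschitz gradient on $\mathbb R\times[1/2,2]$. Hence
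$$\sigma^{-1}\psi((u-e)/\sigma)=\psi(u)-\psi'(u)e+\chi(u)(\sigma-1)+O\big(e^2+(\sigma-1)^2\big).$$
Put $r=\|h\|$ and $\vartheta=r+|\sigma-1|$. By item 3, the vector of remainders at $e_i=h^\top x_i^*$ has norm at most $C\sqrt n\,\vartheta^2$. With item 4, this gives for $\sigma\in[1/2,2]$
$$\|\nabla_hS^*(h,\sigma)+g-nbh\|\le Cn\vartheta^2+\ell\sqrt{np}\,\vartheta.\tag{7}$$
Item 2 gives $\|g\|\le C\ell\sqrt{np}$.

(a) Write $\beta=\beta^*+h$. We have $-\partial_\sigma S=\sigma^{-1}\sum_i\varphi((y_i-x_i^\top\beta)/\sigma)$. This sum differs from $\sum_i\varphi(u_i)$ by at most $C(n\vartheta+m)$. Since $\mathbb E\varphi(U)>0$, we get $cn\le-\partial_\sigma S\le Cn$ when $\vartheta$ is below a small constant.

Integrating (7) at $\sigma=1$ gives $|S(\beta,1)-n\delta|\le C(\ell\sqrt n+nr^2)$ for $r\le1$. For small $r_0$ this proves the bound on $\hat\sigma(\beta)$, together with $S(\beta,\hat\sigma(\beta))=n\delta$. The bracket in (6) therefore equals $S(\beta',\hat\sigma(\beta))-S(\beta',\hat\sigma(\beta'))$, and (6) follows from the mean value theorem.

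(b) Let $\beta=\beta^*+h$ be either estimator. Its penalty is non-negative and convex. At $\beta^*$ the penalty is $O(n^{-1/2})$ and has a subgradient of norm $O(n^{-1/2})$. Thus
$$\hat\sigma^2(\beta)\le\hat\sigma^2(\beta^*)+Cn^{-1/2}\min(1,r).\tag{8}$$
In particular $\hat\sigma(\beta)\le1+o(1)$, and item 5 yields $\mathbb E\rho(U-rZ)\le\delta+o(1)$. By [A1], for $t>0$ the probability $\mathbb P(|U-x|\le t)$ is positive at $x=0$, non-increasing in $|x|$, and tends to zero. Hence $\mathbb E\rho(U-rZ)$ is non-decreasing in $r$ and exceeds $\delta$ for $r>0$. So $r=o(1)$.

Let $\sigma^*=\hat\sigma(\beta^*)=1+O(\ell/\sqrt n)$. By (6) and (8), $S(\beta,\sigma^*)-S(\beta^*,\sigma^*)\le C\sqrt n\,r$. By (7), the same difference is at least $nbr^2/4-C\ell\sqrt{np}\,r-2m$. These two bounds give $r\le C\ell\sqrt{p/n}$. ∎

**Lemma 2.** *On $\Omega_n$, let $\beta$ be an estimator covered by Lemma 1(b), and let $j>s$. Let $\beta^{(v)}$ be $\beta$ with its $j$-th entry replaced by $v/\sqrt n$, and put $f(v)=S(\beta^{(v)},\hat\sigma(\beta))$. For $|v|\le\ell^2\sqrt p$ we have $f=f_1+f_2$, where*
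$$f_1'(v)=b(v-\sqrt n\beta_j^*-z_j)+O(\ell^4n^{-\eta}),\qquad0\le f_2\le K_j,\qquad|f_2'|\le CK_jL/\sqrt n.\tag{9}$$
*If $\beta^*=\beta^0$, then uniformly for $|v|\le\ell^2$,*
$$f(v)=\mathrm{const}+Q_j(v)-G_j(Lv/\sqrt n)+o(1/t_n).\tag{10}$$

*Proof.* Let $f_2$ be the sum over $R_j$ and $f_1$ the sum over the other rows. The bounds on $f_2$ are immediate.

By Lemma 1, $\hat\sigma(\beta)=1+O(\ell/\sqrt n)$. In the stated range $\vartheta\le C\ell^2\sqrt{p/n}$, so the right side of (7) is $O(\ell^4p)$. The quantity $\sqrt nf_1'$ differs from $\partial_jS^*$ only through the contaminated rows, and by at most $Cm\ell$. Also $g_j/\sqrt n=bz_j+O(\ell^2/\sqrt n)$. Since $p/\sqrt n\le n^{-\eta}$, this proves (9).

A row in $R_j$ has no other contaminated cell. If $\beta^*=\beta^0$, its residual is therefore $u_i-Lv/\sqrt n+O(\ell^2n^{-\eta})$, by the Cauchy–Schwarz inequality. Thus $f_2(v)=K_j-G_j(Lv/\sqrt n)+O(\ell^4n^{-\eta})$. Integrating $f_1'$ gives (10). ∎

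### A.2 The two stages in a single coordinate

Let $K_j'$ be the number of $i\in R_j$ with $|u_i|>t_n-1$, and let $H_j=\max_tG_j(t)$. Note that $G_j(t)\le K'_j$ for $|t|>t_n$. A predictor with $K_j\ge1$ is called

- *pinned* if $\max_{|t|\le t_n}G_j(t)>W_j+K_j'+1/t_n$;
- *released* if $K_j'=0$, $\ W_j>H_j+1/t_n$ and $H_j>G_j(0)+1/t_n$.

**Lemma 3.** *On $\Omega_n$, for every $j>s$,*
$$|\sqrt n(\tilde\beta_j-\beta_j^*)-z_j|\le\sqrt{2K_j/b}+o(1).\tag{11}$$
*In particular $|\tilde\beta_j|\le C\ell/\sqrt n$. If $\beta^*=\beta^0$ and $L\ge n^{3/4}$, then $|\tilde\beta_j|\le t_n/L$ for pinned predictors and $\sqrt n|\tilde\beta_j|\ge c$ for released predictors.*

*Proof.* Let $\tilde v=\sqrt n\tilde\beta_j$. Optimality in (2) and equation (6) give
$$f(\tilde v)\le f(v)+C\tilde\lambda v^2=f(v)+o(1/t_n)\qquad(|v|\le\ell^2).$$
Take $v=\sqrt n\beta_j^*+z_j$. Then (9) gives $\frac b2(\tilde v-v)^2\le K_j+o(1)(1+|\tilde v-v|)$, which implies (11).

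Now let $\beta^*=\beta^0$ and $L\ge n^{3/4}$. By (10),
$$Q_j(\tilde v)-G_j(L\tilde\beta_j)\le Q_j(v)-G_j(Lv/\sqrt n)+o(1/t_n)\qquad(|v|\le\ell^2).\tag{12}$$
Since $\ell t_nn^{-1/4}=o(1/t_n)$, we also have
$$Q_j(\sqrt n\,t/L)=W_j+o(1/t_n)\qquad(|t|\le t_n).\tag{13}$$

If $j$ is pinned, take $v=\sqrt n\,t/L$, where $t$ maximizes $G_j$ on $[-t_n,t_n]$. The right side of (12) is then less than $-K'_j$. So $G_j(L\tilde\beta_j)>K_j'$, which forces $|L\tilde\beta_j|\le t_n$.

If $j$ is released, take $v=z_j$ to get $Q_j(\tilde v)\le G_j(L\tilde\beta_j)+o(1/t_n)$. By (13) and $W_j>H_j+1/t_n$, this rules out $|L\tilde\beta_j|\le t_n$. Hence $G_j(L\tilde\beta_j)=0$ and $\tilde v=z_j+o(1)$. Finally, $bz_j^2/2=W_j>H_j\ge1$. ∎

**Lemma 4.** *On $\Omega_n$, let $T$ be any vector with $|T_j|\ge|\beta_j^0|/2$ for $j\le s$. Then (3) selects all relevant predictors, and for $j>s$:*

*(a) $\hat\beta_j=0$ if $n\lambda|T_j|^{-\zeta}\ge\ell^3(\sqrt n+L\mathbf 1\{K_j\ge1\})$;*

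*(b) $\hat\beta_j\ne0$ if $L\ge n^\eta L^*$, $\ \sqrt n|T_j|\ge1/\ell$ and $\max_{|t|\le t_n}G_j(t)>G_j(0)+1/t_n$.*

*Proof.* The first claim follows from Lemma 1(b).

(a) Compare $\hat\beta$ with $\hat\beta^{(0)}$. By (6), (9) and $Q_j(0)-Q_j(v)\le b|z_jv|$,
$$n\lambda\alpha|T_j|^{-\zeta}|\hat\beta_j|\le C\big(f(0)-f(\sqrt n\hat\beta_j)\big)\le C(\ell\sqrt n+K_jL)|\hat\beta_j|.$$
Since $K_j\le\ell^2$, the hypothesis forces $\hat\beta_j=0$.

(b) Suppose $\hat\beta_j=0$, and change this entry to $t/L$, where $t$ attains the maximum. By (10), (13) and (6), $n\hat\sigma^2$ falls by at least $c/t_n$. The penalty, multiplied by $n$, rises by at most
$$n\lambda|T_j|^{-\zeta}t_n/L\le\ell^\zeta t_nL^*/L=o(1/t_n).$$
This contradicts optimality. ∎

### A.3 The number of false positives

We realize the model as follows. Place an independent Poisson$(\nu/n)$ number of marks in each cell of the last $d$ columns, and contaminate the cells that have a mark. Attach an independent copy of $U$ to every mark. Let $u_i$ be the copy attached to the first mark in row $i$, or a fresh copy if there is none. This gives the correct joint distribution.

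The values attached to the different columns form independent Poisson processes of intensity $\nu F_0$, independent of the $Z_j$. With probability at least $1-d^2\nu^2/n$ no row has two marks, and then the process of column $j$ is $\{u_i:i\in R_j\}$. In this subsection we add that event to $\Omega_n$ and compute $K_j,K'_j,G_j,H_j$ from these processes.

Let $W=\kappa Z^2/2$ and $\bar F(x)=\mathbb P(W>x)$, so that $q=\bar F(1)$. The reciprocal hazard rate of $W$ is $\int_0^\infty(1+y/x)^{-1/2}e^{-y/\kappa}dy$, which increases in $x$. Hence the hazard rate is bounded on $[1/2,\infty)$, and $\bar F(x+1)\ge q\bar F(x)$ for $x\ge0$.

Put $\bar\pi=\mathbb E\bar F(H)=\pi+e^{-\nu}$. Since $H=1$ when $K=1$,
$$q\nu e^{-\nu}\le\pi\le q\nu e^{-\nu}+\nu^2,\qquad\min(1,\nu)\,\bar\pi\le C\pi.\tag{14}$$

**Lemma 5.** *The probability that $1\le K_j\le\ell^2$ and predictor $j$ is neither pinned nor released is $o(\pi(\nu))$.*

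*Proof.* Drop the index $j$. Let $H''$ be the value of $H$ computed from the points with $|u|\le t_n-1$. It is independent of $K'$ and is at most $\max_{|t|\le t_n}G(t)$. The event in question is contained in the union of
$$E_1=\{K'\ge1,\ W\ge H''-K'-1\},\qquad E_2=\{K\ge1,\ |W-H|\le1/t_n\},$$
$$E_3=\{1\le K\le\ell^2,\ W>H,\ H\le G(0)+1/t_n\}.$$

By the logarithmic moment, $\nu'=\mathbb EK'=o(\nu/\ell)=o(\min(1,\nu))$. Also $\bar\pi\ge e^{-\nu'}\mathbb E\bar F(H'')$. Therefore, by (14),
$$\mathbb P(E_1)\le\mathbb E[q^{-K'-1};K'\ge1]\ \mathbb E\bar F(H'')\le C\nu'\bar\pi=o(\pi).$$

When $K\ge1$ we have $H\ge1$, so the bound on the hazard rate gives $\mathbb P(E_2)\le C\pi/t_n$.

For $E_3$, the bound $|G''|\le6K$ implies $H\ge G(0)+G'(0)^2/(12K)$. Suppose $1\le K\le\ell^2$ and $H\le G(0)+1/t_n$. Then $G(0)>0$, and so
$$\text{some }|U_l|<1\qquad\text{and}\qquad\Big|\sum_l\psi(U_l)\Big|\le4\ell t_n^{-1/2}.\tag{15}$$
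On $(-1,1)$ the function $\psi$ is a polynomial of degree five, and $U$ has a bounded density. Hence
$$\varrho_n:=\sup_x\mathbb P\big(|U|<1,\ |\psi(U)-x|\le4\ell t_n^{-1/2}\big)\le C(\ell t_n^{-1/2})^{1/5}.$$
Take a union bound over the point lying in $(-1,1)$ and condition on the other points. Removing a point cannot increase $H$, and $k\,\mathbb P(K=k)=\nu\,\mathbb P(K=k-1)$. Thus $\mathbb P(E_3)\le\varrho_n\nu\bar\pi\le C\varrho_n\ell\pi=o(\pi)$. ∎

*Proof of Theorem 1.* Work on $\Omega_n$. By Lemma 1(b), Lemma 4 applies to $T=\tilde\beta$, so all relevant predictors are selected.

Lemma 3 gives $n\lambda|\tilde\beta_j|^{-\zeta}\ge L^*/(C\ell)^\zeta$ for $j>s$, and $L^*\ge n$. By Lemma 4(a), no irrelevant predictor with $K_j=0$ is selected, and $N=0$ if $L\le\max(n^{3/4},n^{-\eta}L^*)$. This proves (i).

Let $L\ge n^{3/4}$. Assumption [A3] forces $\zeta>1$. For a pinned predictor, the two upper bounds in Lemma 3 give
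$$n\lambda|\tilde\beta_j|^{-\zeta}\ge n\lambda\,\frac L{t_n}\Big(\frac{\sqrt n}{C\ell}\Big)^{\zeta-1}\ge\frac{L\sqrt n}{t_n(C\ell)^{\zeta-1}},$$
so it is not selected. If $L\ge n^\eta L^*$, every released predictor is selected, by Lemmas 3 and 4(b).

Let $N_0=\#\{j>s:K_j\ge1,\ W_j>H_j\}$, which is binomial with parameters $d$ and $\pi$. Let $N_1$ count the exceptional predictors of Lemma 5, so that $\mathbb EN_1=o(d\pi)$. We have shown that $N\le N_0+N_1$ for every $L$, and that $|N-N_0|\le N_1$ for $L\ge n^\eta L^*$.

Passing to subsequences, we may assume that $d\pi$ is bounded or tends to infinity. In the first case $\mathbb P(N_1=0)\to1$. In the second, $(1-\pi)^d\to0$, while $N_0/(d\pi)\to1$ and $N_1/(d\pi)\to0$ in probability. Parts (ii) and (iii) follow in both cases. ∎

### A.4 The two thresholds

*Proof of Theorem 2.* The behavior as $\nu\to0$ follows from (14).

Write $w_\mu(u)=\int w(u-t)\mu(dt)$. The measures in (5) form a vaguely compact convex set, on which the objective is continuous and concave. So a maximizer $\mu$ exists, and $0<J\le1-e^{-1/\kappa}<1$. Put
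$$\Gamma(t)=\mathbb E\big[w(U-t)e^{-w_\mu(U)/\kappa}\big].$$
Differentiating towards point masses shows that
$$\sup_t\Gamma(t)\le\int\Gamma\,d\mu.\tag{16}$$
By concavity, (16) is also sufficient for a measure to be a maximizer.

Since $\bar F(x)\le e^{-x/\kappa}$ and $H\ge\int G\,d\mu=\sum_lw_\mu(U_l)$, we have $\bar\pi\le e^{-J\nu}$. For the reverse bound, change the intensity of the Poisson process to $\nu e^{-w_\mu/\kappa}F_0$. Writing $\mathbb E'$ for the new expectation,
$$\bar\pi=e^{-J\nu}\,\mathbb E'\Big[\exp\Big(\frac1\kappa\int G\,d\mu\Big)\bar F(H)\Big].$$
Under the new law, $\sup_t|G(t)/\nu-\Gamma(t)|\to0$ in probability as $\nu\to\infty$. This follows from the Glivenko–Cantelli theorem, because $w$ has bounded variation. By (16), $H=\int G\,d\mu+o_p(\nu)$. As $\bar F(x)\ge c(1+x)^{-1/2}e^{-x/\kappa}$, the last expectation is at least $e^{-o(\nu)}$. Since $J<1$, we obtain $\pi=\bar\pi-e^{-\nu}=e^{-(J+o(1))\nu}$.

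Under the hypotheses of (i), $d\pi\to0$. Under those of (ii), $d\pi\to\infty$: use (14) along subsequences with bounded $\nu$, and the exponential rate when $\nu\to\infty$. Both parts now follow from Theorem 1.

For (iii) we verify (16) for the unit mass at $0$. The corresponding $\Gamma$ is even, so it suffices to show that $\Gamma'(t)\le0$ for $t>0$. Let $f_0$ be the $N(0,\sigma_U^2)$ density. From
$$\tfrac12\le\mathbb Ew(U)\le\tfrac{32}{35}\big/(\sigma_U\sqrt{2\pi})$$
we get $\sigma_U\le1$. Stein's identity gives $b=\mathbb E[U\psi(U)]/\sigma_U^2$, and $\psi(u)^2\le6u\psi(u)$. Hence $\kappa\le6$.

Put $A(u)=\psi(u)/\kappa-u/\sigma_U^2$ and $B_t(u)=w(u-t)-w(u+t)$, which is non-negative for $u>0$. Integration by parts and symmetry give
$$e^{1/\kappa}\,\Gamma'(t)=\int_0^\infty f_0(u)A(u)e^{\rho(u)/\kappa}B_t(u)\,du.$$
We have $\int_0^1f_0A\psi=(a/\kappa-b)/2=0$. Since $\psi(u)/u$ decreases, $A$ is positive before some $u_0\in(0,1)$ and negative after it. Suppose that $M=e^{\rho/\kappa}B_t/\psi$ is non-decreasing on $(0,1)$. Then
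$$e^{1/\kappa}\,\Gamma'(t)\le\int_0^1f_0A\psi M\le M(u_0)\int_0^1f_0A\psi=0.$$
It remains to check that $M$ is non-decreasing.

For $u+t\le1$, put $y=u^2$ and $\tau=t^2$. Expanding gives $B_t=12tuP$ with $P=(1-y)^2-2\tau+\frac{10}3\tau y+\tau^2$. Therefore
$$\frac{d\log M}{dy}=\frac{3(1-y)^2}\kappa+\frac{2\tau(5y+3\tau-1)}{3P(1-y)}.$$
The second term is negative only if $5y+3\tau<1$. In that case $y<1/5$, $\ P\ge1-2y-2\tau\ge1/3$ and $\frac23\tau(1-3\tau)\le\frac1{18}$. The derivative is then at least $\frac8{25}-\frac5{24}>0$.

For $u+t>1$ we have $B_t(u)=w(u-t)$, which vanishes for $u\le t-1$. Otherwise $-1<u-t<2u-1$. Since $w'/w$ is decreasing,
$$\frac d{du}\log\frac{B_t}{\psi}\ge\frac{3(1-2u)}{2u(1-u)}-\frac{1-5u^2}{u(1-u^2)}=\frac{1-3u+4u^2}{2u(1-u^2)}>0.$$
As $M$ is continuous and $\rho$ is non-decreasing on $(0,1)$, this completes the proof. ∎

### A.5 The lower bound and its sharpness

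*Proof of Theorem 3(i).* We first choose $k$ with $1\le k=O(\ell)$ such that $D=d\,\mathbb P(K_j=k)$ satisfies
$$D\to\infty,\qquad\theta k\le(1-\gamma/2)\log D.\tag{17}$$
For such $k$, $\mathbb P(K_j=k)\sim e^{-\nu}\nu^k/k!$. If $\nu\le\frac12\log d$, take $k=1$; then $D\sim d\nu e^{-\nu}\to\infty$. Otherwise take $k=\lceil\nu e^{-\theta}\rceil$. Stirling's formula gives
$$\log D=\log d-\nu(1-e^{-\theta})+\theta k+O(\log\nu)\ge\theta k+\tfrac\gamma2\log d,$$
and (17) follows because $D\le d$.

Put $x=\sqrt{2\theta k}+(\log D)^{1/4}$ and $v=\sigma_Ux$. Then $v\le\ell$ and $e^{x^2/2}=o(D)$. Let $X_j^*$ be the $j$-th column of $X^*$. The likelihood ratio of $\mathbb P_{j,v}$ to $\mathbb P$, for the joint law of $X^*$, the contamination pattern and $y$, is
$$\Lambda_j=\exp\Big(\frac{v\,u^\top X_j^*}{\sigma_U^2\sqrt n}-\frac{v^2\|X_j^*\|^2}{2\sigma_U^2n}\Big),\qquad u=y-X^*\beta^0.$$
Let $\mathcal S=\{j>s:K_j=k\}$ and
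$$V=\frac1D\sum_{j\in\mathcal S}\Lambda_j\mathbf 1\{\sqrt n|T_j|<1/\ell\}.$$
Then $\mathbb EV$ is the average over $j>s$ of $\mathbb P_{j,v}(\sqrt n|T_j|<1/\ell\mid K_j=k)$. Condition [R$_\theta$] with $\omega_n=\sigma_U(\log D)^{1/4}-1$ shows that $\mathbb EV\to0$.

Let $\mathcal S'$ consist of the $j\in\mathcal S$ with $K'_j=0$ and $H_j>G_j(0)+1/t_n$. By the argument at (15),
$$\mathbb P(j\notin\mathcal S'\mid K_j=k)\le k\,\mathbb P(|U|>t_n-1)+k\varrho_n\to0.$$
Since $|\mathcal S|$ is binomial with mean $D$, we have $|\mathcal S'|/D\to1$ in probability. By Lemma 4(b), outside an event of vanishing probability, $N=0$ implies $\sqrt n|T_j|<1/\ell$ for all $j\in\mathcal S'$. It then implies $V\ge D^{-1}\sum_{j\in\mathcal S'}\Lambda_j$.

The variables $\xi_j=u^\top X_j^*/\|u\|$ are i.i.d. standard Normal and independent of $\mathcal S'$. With probability tending to one, all $|\xi_j|\le\ell$, and the ratios $\|u\|^2/(n\sigma_U^2)$ and $\|X_j^*\|^2/n$ are all $1+O(\ell/\sqrt n)$. On this event, uniformly in $j$,
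$$\Lambda_j\ge(1-o(1))Y_j,\qquad Y_j=e^{x\xi_j-x^2/2}\mathbf 1\{\xi_j\le x\}.$$
We have $\mathbb EY_j=1/2$ and $\mathbb EY_j^2\le e^{x^2/2}=o(D)$. By Chebyshev's inequality, $D^{-1}\sum_{j\in\mathcal S'}Y_j\to1/2$ in probability. Hence $\mathbb P(N=0)\le\mathbb P(V\ge1/4)+o(1)\to0$. ∎

*Proof of Theorem 3(ii).* Flag the cells that exceed $\ell$. With probability tending to one, whatever the contamination pattern, these are exactly the contaminated cells. We may therefore treat the pattern as known. Let $T^\circ$ be the least-squares estimate from the uncontaminated rows, and put $K_j=0$ for $j\le s$. Define
$$T_j=T_j^\circ\,\mathbf 1\{\sqrt n|T_j^\circ|>\sigma_U\sqrt{2\theta K_j}\}.$$

Given the predictors, $\sqrt n(T_j^\circ-\beta_j^*)$ is centered Normal. With probability tending to one, also conditionally on $K_j=k\le\ell^2$, the Gram matrix of the retained rows has smallest eigenvalue $(1-o(1))n$. All these variances are then at most $(1+o(1))\sigma_U^2$. Thresholding moves $\sqrt nT_j^\circ$ by at most $\sigma_U\sqrt{2\theta K_j}$, so [R$_\theta$] holds.

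Under $\beta^0$, fix $\theta'\in(0,\theta)$. The probability that some contaminated predictor has $T_j\ne0$ is at most
$$d\,\mathbb Ee^{-\theta'K_j}+o(1)\le d\exp\big(-n\varepsilon(1-e^{-\theta'})\big)+o(1).$$
This tends to zero when $\theta'$ is close enough to $\theta$. With probability tending to one, all other irrelevant predictors have $|T_j|\le\ell/\sqrt n$. Lemma 4 then shows that exactly the relevant predictors are selected. ∎

*Proof of Theorem 3(iii).* Consistency follows from Lemma 1(b). We have $\mathbb P(\Omega_n\mid K_j=k)\to1$ uniformly, and $z_j$ is independent of $K_j$ with a fixed Normal distribution. So (11) gives [R$_\theta$] with $\sigma_U^2\theta=1/b$. By Stein's identity, $\theta=1/\mathbb E[U\psi(U)]$. ∎
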